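# A SHORT PROOF OF THE CORRECTED CONVERGENCE THEOREM FOR THE MIRROR VERSION OF POPOV'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Semenov stated that Popov's method with Bregman projections converges for solvable finite-dimensional variational inequalities with pseudomonotone Lipschitz operators. His argument tacitly requires a cluster point at which the distance generating function is subdifferentiable. Under this condition, we give a short proof based on one inequality, and the step bound rises from $(\sqrt2-1)\sigma/L$ to $\sigma/(2L)$. The condition is unnecessary if the feasible set is a polyhedron and the function is Hölder continuous on bounded sets, as entropy is on a simplex. An example shows that without any additional condition the statement is false.*

**Keywords:** *variational inequality, pseudomonotonicity, Bregman distance, Popov's method, optimistic mirror descent, convergence.*

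## INTRODUCTION

Variational inequalities give a common form to problems of optimization and equilibrium. Two classical methods for solving them are the extragradient method of Korpelevich [1] and the method of Popov [2], which evaluates the operator only once per iteration. Their versions with Bregman distances [3–5] adapt to the geometry of the feasible set.

Semenov [6, Theorem 1] stated that the Bregman version of Popov's method converges for pseudomonotone operators when the step satisfies $\lambda<(\sqrt2-1)\sigma/L$. Here $L$ is the Lipschitz constant of the operator and $\sigma$ is the strong convexity constant of the distance generating function $\varphi$. His proof splits an error term into three parts by two inequalities with tuned weights, builds a weighted Lyapunov function, and then passes to the limit in an optimality condition. As Orabona points out [7], the last step needs $\nabla\varphi$ to be defined and continuous at a cluster point, which the hypotheses of [6] do not ensure.

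The account in [7, Sec. 5], written for saddle problems, makes this condition explicit. It has simpler weights but reaches only $\lambda<\sigma/(3L)$. Estimates valid up to $\sigma/(2L)$ are known from work on convergence rates [8, Proposition 1; 9, Lemma 3]. They combine a two-step lemma, the Lipschitz continuity of the prox-mapping, and a separate recursion or summation for the errors.

In this paper, we observe that the unweighted sum of two consecutive Bregman distances satisfies, up to one constant factor, the basic inequality of the proximal point method [10]. The error term is bounded by substituting an iterate into the very inequality in which it occurs. No weights have to be chosen, and the same inequality gives boundedness, optimality of the cluster point, and convergence. Viewing such methods as approximate proximal point methods is an established idea [3, 11]. Our contribution is the choice of function and the resulting short argument.

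Theorem 1 below is Semenov's theorem with its tacit condition stated and with a larger range of steps. Its proof occupies Lemma 1 and two further paragraphs. The remaining results concern the tacit condition. Theorem 2 removes it for polyhedra when $\varphi$ is Hölder continuous on bounded sets, which covers the entropic examples of [6]. Theorem 3 shows that it cannot be removed in general, so the statement exactly as printed in [6] is false.

## PROBLEM STATEMENT AND AUXILIARY FACTS

Let $E$ be a finite-dimensional real space with an arbitrary norm $\|\cdot\|$. We write $\|\cdot\|_*$ for the dual norm and $(a,b)$ for the value of $a\in E^*$ at $b\in E$. The problem is to find

$$x\in C:\quad (Ax,u-x)\ge0\quad\forall\,u\in C. \tag{1}$$

Its solution set is denoted by $S$. Throughout the paper we keep the standing assumptions of [6]:

- $C\subseteq E$ is closed and convex, and $S\neq\varnothing$;
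- $A:E\to E^*$ is Lipschitz on $C$ with constant $L>0$;
- $A$ is pseudomonotone on $C$, that is, $(Ax,y-x)\ge0$ implies $(Ay,y-x)\ge0$ for $x,y\in C$;
- $\varphi:E\to\mathbb R\cup\{+\infty\}$ is finite, continuous, and convex on $C$, and $\partial\varphi$ has a continuous selection $\nabla\varphi$ on $C^0=\{x\in C:\partial\varphi(x)\ne\varnothing\}$;
- for some $\sigma>0$, the Bregman distance satisfies

$$d(u,x):=\varphi(u)-\varphi(x)-(\nabla\varphi(x),u-x)\ge\frac\sigma2\|u-x\|^2\quad\forall\,u\in C,\ x\in C^0.$$

For $x\in C^0$ and $a\in E^*$, let $\pi_x(-a)$ be the unique minimizer of $(a,\cdot)+d(\cdot,x)$ on $C$. By the standard first-order optimality condition [4], it is the point $p\in C^0$ for which

$$(a+\nabla\varphi(p)-\nabla\varphi(x),u-p)\ge0\quad\forall\,u\in C. \tag{2}$$

Expanding the definition of $d$ gives the three-point identity $(\nabla\varphi(p)-\nabla\varphi(x),u-p)=d(u,x)-d(u,p)-d(p,x)$ of [10]. Thus (2) reads

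$$d(u,p)+d(p,x)\le d(u,x)+(a,u-p)\quad\forall\,u\in C. \tag{3}$$

## MIRROR VERSION OF POPOV'S METHOD

We study the following method from [6].

**Algorithm 1**

Choose $x_1\in C^0$, $y_1\in C$, and $\lambda>0$. For $n\ge1$, compute

$$x_{n+1}=\pi_{x_n}(-\lambda Ay_n),\qquad y_{n+1}=\pi_{x_{n+1}}(-\lambda Ay_n).$$

For $n\ge3$, both $x_n$ and $y_{n-1}$ lie in $C^0$. We measure the distance from $u\in C$ to $y_{n-1}$ by way of $x_n$:

$$V_n(u)=d(u,x_n)+d(x_n,y_{n-1}).$$

Strong convexity and the triangle inequality give

$$V_n(u)\ge\frac\sigma2\left(\|u-x_n\|^2+\|x_n-y_{n-1}\|^2\right)\ge\frac\sigma4\|u-y_{n-1}\|^2. \tag{4}$$

## PROOF OF CONVERGENCE

**LEMMA 1.** Put $q=(2\lambda L/\sigma)^2$. For all $u\in C$ and $n\ge3$,

$$V_{n+1}(u)\le V_n(u)-(1-q)V_n(y_n)+\lambda(Ay_n,u-y_n). \tag{5}$$

**Proof.** Both $x_{n+1}$ and $y_n$ are steps from $x_n$, so (3) gives

$$d(u,x_{n+1})+d(x_{n+1},x_n)\le d(u,x_n)+\lambda(Ay_n,u-x_{n+1}),$$

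$$d(x_{n+1},y_n)+d(y_n,x_n)\le d(x_{n+1},x_n)+\lambda(Ay_{n-1},x_{n+1}-y_n).$$

With $e=\lambda(Ay_{n-1}-Ay_n,x_{n+1}-y_n)$, their sum is

$$V_{n+1}(u)\le V_n(u)-V_n(y_n)+\lambda(Ay_n,u-y_n)+e. \tag{6}$$

At $u=y_n$ this says that $e\ge V_{n+1}(y_n)\ge\sigma\|x_{n+1}-y_n\|^2$. Hence, by the Lipschitz condition and (4),

$$e^2\le\lambda^2L^2\|y_n-y_{n-1}\|^2\,\|x_{n+1}-y_n\|^2\le\lambda^2L^2\cdot\frac{4V_n(y_n)}{\sigma}\cdot\frac e\sigma .$$

Thus $e\le qV_n(y_n)$, and (5) follows. ■

We can now prove the main result.

**THEOREM 1.** Let the standing assumptions hold and let $0<\lambda<\sigma/(2L)$. Then the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 are bounded. If $(x_n)$ has a cluster point in $C^0$, in particular if $C^0=C$, then both sequences converge to the same point of $S$.

**Proof.** For any $z\in S$, pseudomonotonicity gives $(Ay_n,z-y_n)\le0$. Since $q<1$, inequality (5) shows that $V_n(z)$ is nonincreasing and that $V_n(y_n)\to0$. By (4), both sequences are bounded, and

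$$d(x_n,y_{n-1})\to0,\qquad x_n-y_{n-1}\to0,\qquad y_n-x_n\to0. \tag{7}$$

Let $x_{n_k}\to w\in C^0$. By (7), $y_{n_k}\to w$ and $x_{n_k+1}\to w$. For each $u\in C$, the function $d(u,\cdot)$ is continuous on $C^0$, so $V_{n_k}(u)$ and $V_{n_k+1}(u)$ both tend to $d(u,w)$. In the limit, (5) becomes $(Aw,u-w)\ge0$, that is, $w\in S$. Therefore $V_n(w)$ is nonincreasing, and its limit is $d(w,w)=0$. By (4), $x_n\to w$ and $y_n\to w$. ■

**Remark 1.** Adding two prox inequalities is the usual first step, as in [3, Lemma 3.1]. The substitution $u=y_n$ recovers from (6) what is usually imported as the Lipschitz property of the prox-mapping. Using a cluster point as the test point is the classical closing argument of [2].

**Remark 2.** Theorem 1 includes all steps allowed in [6], since $\sqrt2-1<1/2$. Its proof also applies whenever the argument of [6] does. That argument takes for granted that $\nabla\varphi(x_{n_k+1})-\nabla\varphi(x_{n_k})\to0$ and $d(w,x_{n_k})\to0$. By the three-point identity and (7), these relations give $V_{n_k+1}(u)-V_{n_k}(u)\to0$ and $V_{n_k}(w)\to0$. We used the inclusion $w\in C^0$ for nothing else.

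## BEHAVIOR OF THE METHOD AT THE BOUNDARY

This section is not needed for Theorem 1. It concerns the case left untreated by the argument of [6], in which all cluster points lie outside $C^0$.

For entropy on a product of two simplexes, convex–concave saddle problems, and $\lambda<\sigma/(3L)$, convergence was proved by Orabona [7]. Estimate (9) below follows the idea of his Lemma 9. In place of his bounds on the Kullback–Leibler distance, we count the steps that remain before the iterates leave a neighborhood of the cluster point. The reflection at the start of the proof comes from Pauwels [12, Proposition 2].

**THEOREM 2.** Let the standing assumptions hold and let $0<\lambda<\sigma/(2L)$. If $C$ is a polyhedron and $\varphi$ is Hölder continuous on bounded subsets of $C$, then $(x_n)$ and $(y_n)$ converge to the same point of $S$.

**Proof.** The first paragraph of the proof of Theorem 1 still applies. Let $w$ be a cluster point of $(x_n)$. Since $C$ is a polyhedron, $2x-w\in C$ for all $x\in C^0$ near $w$. For such $x$,

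$$d(w,x)\le d(w,x)+d(2x-w,x)=\varphi(w)+\varphi(2x-w)-2\varphi(x),$$

and the right side tends to zero as $x\to w$. So $\liminf V_n(w)=0$, and as before it suffices to prove that $w\in S$.

Suppose that $(Aw,u-w)<0$ for some $u\in C$, and fix $z\in S$. Intersecting $C$ with a large cube, we obtain a polytope $P$ that contains $u$, $z$, $w$, and all $y_n$. Let $v_j$ be its vertices. The set $I=\{j:(Aw,v_j-w)<0\}$ is nonempty. Let $\alpha\in(0,1)$ be a Hölder exponent of $\varphi$ on $P$. Write $y_n=\sum_j\mu_{nj}v_j$ as a convex combination. Below, $K_1,K_2,\dots$ are constants independent of the iteration indices.

The point $y_n$ minimizes $\varphi+(\lambda Ay_{n-1}-\nabla\varphi(x_n),\cdot)$ on $C$. Comparing it with $y_n+\mu_{nj}(z-v_j)\in P$ gives

$$\mu_{nj}(\nabla\varphi(x_n),z-v_j)\le K_1\mu_{nj}^\alpha.$$

The pairing on the left equals $V_n(v_j)-V_n(z)+\varphi(z)-\varphi(v_j)$, and $V_n(z)$ is bounded. Hence

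$$\mu_{nj}^{1-\alpha}\,V_n(v_j)\le K_2. \tag{8}$$

Next, the point $y'=y_n+\sum_{j\in I}\mu_{nj}(w-v_j)\in P$ satisfies $(Aw,y'-w)\ge0$. By pseudomonotonicity, $(Ay',w-y')\le0$. The function $y\mapsto(Ay,w-y)$ is Lipschitz on $P$, so (5) gives

$$V_{n+1}(w)\le V_n(w)+K_3\sum_{j\in I}\mu_{nj}. \tag{9}$$

Choose $c,\delta>0$ such that $\lambda(Ay,v_j-y)\le-c$ whenever $j\in I$, $y\in P$, and $\|y-w\|\le2\delta$. By (5), for $j\in I$ the nonnegative number $V_n(v_j)$ drops by at least $c$ at every step with $\|y_n-w\|\le2\delta$. So for each $k\ge3$ there is a first index $m\ge k$ with $\|y_m-w\|>2\delta$, and $V_n(v_j)\ge c(m-n)$ for $k\le n<m$ and $j\in I$. Now (8) and (9) yield

$$V_{n+1}(w)\le V_n(w)+K_4(m-n)^{-1/(1-\alpha)},\qquad k\le n<m. \tag{10}$$

Fix $N$ with $K_4\sum_{i\ge N}i^{-1/(1-\alpha)}<\sigma\delta^2/8$. Then choose $k$ such that $V_k(w)<\sigma\delta^2/8$ and $\|y_n-y_{n-1}\|\le\delta/N$ for all $n\ge k$. For $l=\max\{k,m-N+1\}$, summing (10) gives $V_l(w)<\sigma\delta^2/4$. By (4), $\|y_{l-1}-w\|<\delta$. At most $N$ steps lead from $y_{l-1}$ to $y_m$, so $\|y_m-w\|<2\delta$, a contradiction. ■

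**Remark 3.** The function $t\ln t$ is Hölder continuous on bounded intervals of $[0,\infty)$. Theorem 2 therefore covers the schemes of [6] on a simplex and on a product of scaled simplexes, including their products with a Euclidean orthant of multipliers.

We now show that the standing assumptions alone are insufficient. Nonconvergent mirror descent sequences are known for functions that are not strongly convex on the closed feasible set [13, 14]. Our example has a strongly convex function. It uses the fact that near a curved boundary $x\to w$ need not imply $d(w,x)\to0$ [12].

**THEOREM 3.** For every $\lambda\in(0,1]$, there are a compact convex set $C$ in Euclidean $\mathbb R^4$, a monotone linear operator $A$, and a function $\varphi$ that is Hölder continuous on $C$, such that the standing assumptions hold with $\sigma=L=1$ but Algorithm 1 fails to converge from some starting points.

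**Proof.** Write $x=(r,s,t)\in\mathbb R\times\mathbb R\times\mathbb R^2$ and put $Ax=(-s,r,0)$. This operator is skew-symmetric and $1$-Lipschitz. We first construct a trajectory and then fit $C$ and $\varphi$ to it.

*The trajectory.* Let $r_1=1$ and $\beta_1=9$. Given $r=r_n\in(0,1]$ and $\beta=\beta_n>0$, define $\rho=r_{n+1}\in(0,r)$ and $\beta_{n+1}$ by

$$\lambda\rho^2=\ln\frac r\rho+2\beta(r-\rho)+2\rho(r^2-\rho^2),\qquad \beta_{n+1}=\beta+\lambda\rho-(r^2-\rho^2). \tag{11}$$

A root $\rho$ exists by the intermediate value theorem. We have $\beta(r-\rho)\le\rho$ and $r-\rho\le\ln(r/\rho)$, so

$$\beta_{n+1}\rho^2-\beta r^2=\rho\ln\frac r\rho-\beta(r-\rho)^2+\rho^2(r^2-\rho^2)\ge0.$$

Thus the construction continues, and $\beta_nr_n^2\ge9$ for all $n$.

If $r_n$ had a positive limit, then by (11) so would $\beta_n(r_n-r_{n+1})$. Since $\beta_n\le9+n$, the series $\sum(r_n-r_{n+1})$ would diverge, which is impossible. So $\ln r_n\to-\infty$, and its increments tend to zero by (11). Put

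$$t_n=(\cos\ln r_n,\ \sin\ln r_n),\qquad v_n=(r_n,r_n^2,t_n),\qquad C=\overline{\operatorname{conv}}\{v_n:n\ge1\}.$$

Every point $(0,0,t)$ with $\|t\|=1$ is a cluster point of $(v_n)$. The operator vanishes at these points, so $S\ne\varnothing$.

*The function.* Let $g_n=(2\beta_nr_n,-\beta_n,-t_n)$ and $\ell_n(x)=(g_n,x-v_n)$. With $\kappa=r_m/r_n$,

$$\ell_n(v_m)=-\beta_nr_n^2(1-\kappa)^2+1-\cos\ln\kappa\le-(1-\kappa)^2.$$

Here we used $1-\cos\ln\kappa\le8(1-\kappa)^2$. This is clear for $\kappa<1/2$ and follows from $|\ln\kappa|\le2|1-\kappa|$ otherwise. The function $\ell_n(x)+(1-r/r_n)^2$ is convex and continuous, so

$$\ell_n(x)\le-(1-r/r_n)^2\quad\forall\,x\in C. \tag{12}$$

Choose $\delta_n>0$ with $\delta_n\le4^{-n}/\|g_n\|$ and $\delta_n\le(1-r_m/r_n)^2$ for all $m\ne n$. Let $\varphi=+\infty$ outside $C$, and on $C$ put

$$\varphi(x)=r\ln r-r+\frac{s^2+\|t\|^2}2+\sum_{n\ge1}\psi_n(x),\qquad \psi_n=\frac{(\max\{0,\delta_n+\ell_n\})^2}{2\delta_n}.$$

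Each $\psi_n$ is convex and continuously differentiable. On $C$, inequality (12) gives $0\le\psi_n\le\delta_n$ and $\|\nabla\psi_n\|\le\|g_n\|$. Hence $|\psi_n(x)-\psi_n(x')|\le2^{-n}\|x-x'\|^{1/2}$ there, and $\varphi$ is Hölder continuous on $C$.

Again by (12), $\psi_n$ and $\nabla\psi_n$ vanish at the points of $C$ with $r\ge2r_n$. The sum is therefore locally finite on $C\cap\{r>0\}$, and termwise differentiation gives a continuous selection $\nabla\varphi$ on this set. At points with $r=0$, the slope of $\varphi$ toward $v_1$ is $-\infty$, so $C^0=C\cap\{r>0\}$. Since $(r\ln r)''\ge1$ on $(0,1]$, we may take $\sigma=1$. All standing assumptions hold.

*The iterates.* By the choice of the numbers $\delta_m$, only $\psi_n$ among the terms of the series contributes to the gradient at $v_n$. Its contribution is $g_n$, so

$$\nabla\varphi(v_n)=(\ln r_n+2\beta_nr_n,\ r_n^2-\beta_n,\ 0).$$

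Equations (11) now say that $\nabla\varphi(v_{n+1})-\nabla\varphi(v_n)=-\lambda Av_{n+1}$. By (2), $\pi_{v_n}(-\lambda Av_{n+1})=v_{n+1}$. Moreover, for every $m$,

$$(Av_n-Av_{n+1},v_m-v_{n+1})=(r_n-r_{n+1})(r_m-r_n)(r_m-r_{n+1})\ge0,$$

because no $r_m$ lies strictly between $r_{n+1}$ and $r_n$. The left side remains nonnegative when $v_m$ is replaced by any point of $C$, so (2) also gives $\pi_{v_n}(-\lambda Av_n)=v_{n+1}$.

Starting from $x_1=v_1$ and $y_1=v_2$, Algorithm 1 therefore produces $x_n=v_n$ and $y_n=v_{n+1}$. Neither sequence converges. ■

## CONCLUSIONS

Inequality (5) reduces the analysis of the mirror version of Popov's method to the usual argument for the proximal point method. Under the standing assumptions and for $\lambda<\sigma/(2L)$, it gives convergence whenever a cluster point lies in $C^0$. With one further argument, it gives convergence on polyhedra when $\varphi$ is Hölder continuous on bounded sets.

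By Theorem 3, some condition beyond those printed in [6] is necessary, and polyhedrality cannot simply be omitted from Theorem 2. We do not know whether continuity of $\varphi$ alone suffices on a polyhedron.
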